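# THE COMPUTATIONAL LIMITS OF TRADING ACCURACY FOR SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy selection comes within $\epsilon$ of the risk of any linear predictor of $\ell_1$ norm $B$ using $O(B^2/\epsilon)$ features for a smooth loss and $O(B^2/\epsilon^2)$ features for a Lipschitz loss. We show that, unless Clique has a randomized fixed-parameter algorithm, no efficient method improves these orders. This remains so when the reference predictor uses only $k$ features, with $k$ arbitrarily small compared with $B$ and $1/\epsilon$. Under the Parameterized Inapproximability Hypothesis, greedy selection also has the optimal leading constant for the squared loss. We then determine what $k$ alone can guarantee in binary classification. With real features it guarantees nothing. With Boolean features, $k^{(1\pm o(1))k}$ features are necessary and sufficient.

## 1. Introduction

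A predictor that reads few features is cheap to store, to evaluate and to supply with measurements. Finding the best such predictor is intractable, so one accepts some extra features and some extra error. This paper determines how many extra features an efficient algorithm must accept.

The setting is that of Shalev-Shwartz, Srebro and Zhang [26]. A training set is a list of examples $(\mathbf x,y)$ with $\mathbf x\in[-1,1]^d$. For a loss $L$ that is convex in its first argument, the risk of $\mathbf w\in\mathbb R^d$ is the average over the list,

$$R(\mathbf w)=\mathbb E\,L(\langle\mathbf w,\mathbf x\rangle,y).$$

Let $\bar{\mathbf w}$ be an unknown reference predictor with $\|\bar{\mathbf w}\|_0=k$ nonzero entries and $\|\bar{\mathbf w}\|_1=B$. It is shown in [26] that greedy selection finds $\mathbf w$ with $R(\mathbf w)\le R(\bar{\mathbf w})+\epsilon$ and

$$\|\mathbf w\|_0=O(B^2/\epsilon)\ \text{ for smooth }L,\qquad \|\mathbf w\|_0=O(B^2/\epsilon^2)\ \text{ for Lipschitz }L.\tag{1.1}$$

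That paper also gives data on which every accurate predictor needs this many features. Those examples do not address the case that motivates the problem, in which a sparse predictor exists and the difficulty is to find it.

Two questions about this case arise from [26].

1. If $R$ is $\lambda$-strongly convex on the support of $\bar{\mathbf w}$, the smooth bound becomes $O(k/(\lambda\epsilon))$. Strong convexity on *all* small supports replaces $1/\epsilon$ by $\log(1/\epsilon)$. Can a better algorithm close this exponential gap?
2. The paper ends by asking for bounds in terms of $k$ for binary classification, where strong convexity is implausible. Which bounds are possible?

We answer both, under standard complexity assumptions. The answers follow from one construction. It hides $k$ features whose noise cancels exactly among many others, in such a way that an efficient algorithm can do little better than average independent noise.

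### 1.1. Additional notation and definitions

We write $[k]=\{1,\dots,k\}$. The quantities $B,K,\epsilon,\gamma$ may be any computable rational-valued functions of $k$. An algorithm is *efficient* if it is randomized, succeeds with probability $2/3$, and runs in time $f(k)$ times a fixed polynomial in the input size. Here and below, $f$ stands for an arbitrary computable function. Thus any computable dependence of the running time on $k$, $B$ and $1/\epsilon$ is allowed. Two cases are *hard to distinguish* if no efficient algorithm tells them apart.

A *CSP* consists of variables over an alphabet $\Sigma$ and $m$ constraints. Each constraint lists the allowed pairs of values for two distinct variables. The *value* of the CSP is the largest fraction of constraints that one assignment satisfies.

**Assumption 1.1.** *No randomized algorithm decides satisfiability of a CSP in time $f(m)|\Sigma|^{O(1)}$.*

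This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$, that is, of the fixed-parameter intractability of Clique [8]. For leading constants only, we use the randomized Parameterized Inapproximability Hypothesis [20]. By parallel repetition [25] it can be stated as follows.

**Assumption 1.2.** *For every $\zeta>0$, no randomized algorithm distinguishes satisfiable CSPs from CSPs of value at most $\zeta$ in time $f(m)|\Sigma|^{O(1)}$.*

**Definition 1.1 (Admissible factor).** *A factor $\gamma\in(0,1)$ is admissible if Assumption 1.1 holds and $\gamma(k)\to0$, however slowly, or if Assumption 1.2 holds and $\gamma$ is constant.*

**Definition 1.2 (Risk under independent noise).** *A target $\mathcal T$ is the uniform distribution on a fixed finite list of rational pairs $(t,y)$ with $|t|\le1$. Let $\bar\sigma_s$ be the mean of $s$ independent uniform signs, independent of $(t,y)$. For $b\ge0$ put*

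$$\Phi_s(b)=\inf_{\alpha\in\mathbb R}\ \mathbb E\,L\big(\alpha(t+b\bar\sigma_s),\,y\big).$$

Think of $t$ as the ideal prediction. Then $\Phi_s(b)$ is the best risk obtainable linearly from $s$ copies of $t$, each corrupted by independent noise $\pm b$. It is nondecreasing in $b$ by Lemma B.1.

### 1.2. Outline

Section 2 states the lower bounds and the construction behind them. Section 3 evaluates $\Phi_s$ for the usual losses, and Section 4 gives matching upper bounds. Sections 5 and 6 discuss earlier work and open problems. The proofs are in Appendix A, supported by the lemmas of Appendix B.

## 2. Main Results

### 2.1. A lower bound for every convex loss

**Theorem 2.1.** *Fix a target $\mathcal T$, an admissible $\gamma$, and $B,K\ge1$. The following two cases for a training set with features in $[-1,1]$ are hard to distinguish.*

- *Yes: There is $\bar{\mathbf w}$ with $\|\bar{\mathbf w}\|_0=k$ and $\|\bar{\mathbf w}\|_1=B$ such that $(\langle\bar{\mathbf w},\mathbf x\rangle,y)$ has distribution $\mathcal T$. If $|t|=1$ always and $B\ge2\sqrt k$, then moreover the second moment matrix of its $k$ features has smallest eigenvalue $k/B^2$.*
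- *No: For every convex loss, every integer $1\le s\le K$, and every $\mathbf w$ with $\|\mathbf w\|_0\le s$,*
$$R(\mathbf w)\ \ge\ \Phi_s\big(\gamma(B-1)\big).$$

There is no restriction on the norm of $\mathbf w$, and $K$ can exceed $k$ by any computable amount. Suppose a selection algorithm always beats the No bound on Yes instances. Running it with a time limit and checking its output would distinguish the two cases. So no such algorithm is efficient.

### 2.2. Strong convexity on the support

For the squared loss $L(a,y)=\frac12(a-y)^2$, the risk is $\lambda$-strongly convex on a set of features exactly when their second moment matrix has no eigenvalue below $\lambda$.

**Corollary 2.2.** *Let $\gamma$ be admissible, $B\ge2\sqrt k$, $\lambda=k/B^2$ and $0<\epsilon<1/2$. Suppose it is promised that $y=\langle\bar{\mathbf w},\mathbf x\rangle\in\{\pm1\}$ on every example, that $\|\bar{\mathbf w}\|_0=k$ and $\|\bar{\mathbf w}\|_1=B$, and that the squared risk is $\lambda$-strongly convex on the support of $\bar{\mathbf w}$. No efficient algorithm always finds $\mathbf w$ with $R(\mathbf w)\le\epsilon$ and*

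$$\|\mathbf w\|_0<\gamma^2(B-1)^2\Big(\frac1{2\epsilon}-1\Big).$$

Fully corrective greedy selection succeeds with $\lceil B^2(\frac1{2\epsilon}-1)\rceil$ features (Theorem 4.1). Under Assumption 1.2 it is therefore optimal including the leading constant. Assumption 1.1 already excludes every bound $f(k)B^{2-\delta}/\epsilon$ or $f(k)B^2/\epsilon^{1-\delta}$ with $\delta>0$. Since $B^2=k/\lambda$, the answer to the first question is no, even when $\lambda$ is close to $1/4$.

### 2.3. Binary classification

Let $L$ be the hinge loss $\max\{0,1-ya\}$ or the logistic loss $\ln(1+e^{-ya})$. For real features, no computable bound in terms of $k$ and $\epsilon$ is possible.

**Corollary 2.3.** *Under Assumption 1.1, for every $K\ge1$ and $\epsilon>0$, the following cases are hard to distinguish.*

- *Yes: Some $\bar{\mathbf w}$ with $\|\bar{\mathbf w}\|_0=k$ has $y\langle\bar{\mathbf w},\mathbf x\rangle=1$ on every example.*
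- *No: Every $\mathbf w$ with $\|\mathbf w\|_0\le K$ has $R(\mathbf w)\ge R(\mathbf 0)-\epsilon$.*

For Boolean features a bound does exist: greedy selection needs $k^{k+2}\operatorname{poly}(1/\epsilon)$ features (Theorem 4.2). The next theorem shows that this growth is unavoidable.

**Theorem 2.4.** *Fix $\delta\in(0,1)$, $K\ge1$, and a target $\mathcal T$ with $|t|=1$. Under Assumption 1.1, the following cases for a training set with features in $\{\pm1\}$ are hard to distinguish.*

- *Yes: There is $\bar{\mathbf w}$ with $\|\bar{\mathbf w}\|_0\le k$ such that $(\langle\bar{\mathbf w},\mathbf x\rangle,y)$ has distribution $\mathcal T$.*
- *No: For every convex loss, every integer $1\le s\le K$, and every $\mathbf w$ with $\|\mathbf w\|_0\le s$, we have $R(\mathbf w)\ge\Phi_s(k^{(1-\delta)k/2})$.*

*If $y=t$, the No case may be replaced by the following one: every $\mathbf w$ with $\|\mathbf w\|_0\le k^{(1-\delta)k}$ has $y\langle\mathbf w,\mathbf x\rangle\le0$ on at least a $1/k^2$ fraction of the examples.*

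Apply the theorem with $\delta/2$ and use (3.3) below. Even when $k$ Boolean features separate the data, no efficient algorithm using $k^{(1-\delta)k}$ features can guarantee to improve on the risk of the zero predictor by more than $7k^{-\delta k/4}$.

| Loss | Promise besides $\Vert\bar{\mathbf w}\Vert_0\le k$ | Greedy selection uses | Efficient algorithms need |
|---|---|---|---|
| squared, logistic | $\Vert\bar{\mathbf w}\Vert_1\le B$ | $B^2/\epsilon$ | $\gamma^2B^2/\epsilon$ |
| absolute, hinge | $\Vert\bar{\mathbf w}\Vert_1\le B$ | $B^2/\epsilon^2$ | $\gamma^2B^2/\epsilon^2$ |
| squared | $\lambda$-strongly convex on the support | $k/(\lambda\epsilon)$ | $\gamma^2k/(\lambda\epsilon)$ |
| hinge | Boolean features | $k^{k+2}/\epsilon^2$ | $k^{(1-\delta)k}/\epsilon^2$ |
| logistic | Boolean features | $k^{k+2}\ln^2(2/\epsilon)/\epsilon$ | $k^{(1-\delta)k}/\epsilon$ |
| hinge, logistic | none | no bound | no computable bound |

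**Table 2.1.** *Number of features for excess risk $\epsilon$, up to absolute constants, for $|y|\le1$, $\epsilon\le1/100$, $B\ge2$ and $\lambda\le1/4$. The upper bounds in the first three rows are from [26].*

### 2.4. Hiding a cancellation

All of the above rests on a statement about sparse matrices.

**Definition 2.5 (Port system).** *A port system with $k$ groups is a finite set of items, each with a group $i(u)\in[k]$. For every $j\ne i(u)$, the item $u$ holds one port $e_j(u)$, which consists of the set $\{i(u),j\}$ together with a value. A transversal is a set with at most one item from each group. A solution is a choice of items $u_1,\dots,u_k$, with $u_i$ in group $i$, such that $e_j(u_i)=e_i(u_j)$ for all $i\ne j$.*

Let $Z$ be the matrix with a row for each port and a column for each item. Its entry at $(e_j(u),u)$ is $\operatorname{sgn}(j-i(u))$, and all other entries are zero. The $k$ columns of a solution sum to zero. Every $\mathbf w$ satisfies $\|Z\mathbf w\|_1\le k\|\mathbf w\|_1$.

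**Theorem 2.6.** *There are a computable function $k_0$ and a randomized algorithm with the following properties. The input is a CSP with $m$ constraints, a rational $\theta\in(0,1/3)$, and integers $K\ge k\ge k_0(m,\theta)$. The running time is $f(k,K)|\Sigma|^{O(1)}$. The output is a port system with $k$ groups such that, with probability at least $0.9$:*

1. *If the CSP is satisfiable, the system has a solution.*
2. *If it is unsatisfiable, then $\|Z\mathbf w\|_1\ge\frac{k}{24m}\|\mathbf w\|_1$ whenever $\|\mathbf w\|_0\le K$.*
3. *If its value is at most $\theta^3/8$, then $\|Z\mathbf w\|_1\ge(1-3\theta)k\|\mathbf w\|_1$ whenever $\|\mathbf w\|_0\le K$.*

Neither $k$ nor the constants depend on $K$. The obstacle is that, when $K\gg k$, pieces of many different assignments might cancel one another port by port. We prevent this with a random port system that does not look at the constraints. We call it a frame.

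> **Algorithm 1** Random Frame
>
> INPUT: integers $k,K\ge2$ and a finite set $\mathcal C$ of colors
>
> 1. Let $a=\lceil k^{1/3}\rceil$ and $T=\binom{k-1}{a-1}$. Let $M$ be the least power of $2^T$ with $M\ge10k|\mathcal C|K^T$, and let $q=M^{8a/T}$.
> 2. A *candidate* $u$ consists of a group $i(u)$, a color $\chi(u)$, and a *tag* $\rho_A(u)\in[q]$ for each of the $T$ sets $A\subseteq[k]$ with $|A|=a$ and $i(u)\in A$.
> 3. Sample each candidate independently with probability $p=M^{-4}$.
> 4. Delete every sampled candidate that differs in fewer than $T/(8a)$ tags from another sampled candidate of its group.
>
> OUTPUT: the remaining candidates, where the value of the port $e_j(u)$ is $(\rho_A(u))_{A\supseteq\{i(u),j\}}$

**Lemma 2.7.** *Let $k$ exceed a suitable absolute constant, and fix colors $\chi_1,\dots,\chi_k$. With probability at least $0.95$, both of the following hold.*

*(a) The frame has a solution with colors $\chi_1,\dots,\chi_k$.*

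*(b) Every nonempty set $H$ of at most $K$ items contains a nonempty transversal $P$ such that each item of $P$ shares at most $8k/\ln k$ ports with $H\setminus P$.*

The frame has only $f(k,K)|\mathcal C|^{8a+1}$ candidates, yet it is likely to carry any prescribed one of the $|\mathcal C|^k$ color sequences. At the same time, every small set of its items splits into transversals that hardly interact.

## 3. Examples

In each example $t$ is a uniform sign. Put $v=b\,\mathbb E|\bar\sigma_s|$. Since $\mathbb E\bar\sigma_s^4\le3/s^2$, Hölder's inequality gives $v\ge b/\sqrt{3s}$. By the symmetry of $\bar\sigma_s$, for all $\alpha$ and all $\mu>0$,

$$\mathbb E\,|\alpha(1+b\bar\sigma_s)-\mu|\ \ge\ \max\{|\alpha-\mu|,\,|\alpha|v\}\ \ge\ \frac{\mu v}{1+v}.\tag{3.1}$$

*Squared loss.* Take $y=t$. Then

$$\Phi_s(b)=\tfrac12\min_\alpha\big[(1-\alpha)^2+\alpha^2b^2/s\big]=\frac{b^2}{2(b^2+s)}.\tag{3.2}$$

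*Absolute loss.* Take $y=t$. By (3.1), $\Phi_s(b)\ge v/(1+v)$. So risk $\epsilon\le1/2$ requires $s\ge b^2/(12\epsilon^2)$.

*Hinge loss.* Let $y=t$ with probability $3/4$ and $y=-t$ otherwise. The prediction $rt$ has expected loss

$$\tfrac34(1-r)_++\tfrac14(1+r)_+\ \ge\ \tfrac12+\tfrac14|r-1|,$$

with equality at $r=1$. By (3.1), excess risk $\epsilon\le1/8$ requires $s\ge b^2/(192\epsilon^2)$.

*Logistic loss.* With the same labels, the expected loss of $rt$ is convex in $r$ and minimal at $\mu=\ln3$. Its second derivative is at least $0.09$ on $[0,2\mu]$. Its excess over the minimum is therefore at least $\varphi(|r-\mu|)$, where $\varphi(x)=0.045x^2$ on $[0,\mu]$ and $\varphi$ continues along its tangent. By Jensen's inequality and (3.1), the excess of $\Phi_s(b)$ is at least $\frac1{20}(\frac v{1+v})^2$. So excess risk $\epsilon\le1/80$ over the reference $\mu\bar{\mathbf w}$ requires $s\ge b^2/(240\epsilon)$.

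*Separable data.* Take $y=t$, and write the hinge or logistic loss as $\psi(ya)$. In both cases $\psi$ is nonincreasing and $1$-Lipschitz, with $\psi(r)\ge(-r)_+$ and $\psi(0)\le1$. We claim that

$$\Phi_s(b)\ \ge\ \psi(0)-4/v\ \ge\ \psi(0)-7\sqrt s/b.\tag{3.3}$$

This is trivial for $v<4$, so let $v\ge4$. If $\alpha\le4/v$, Jensen's inequality gives risk at least $\psi(\alpha)\ge\psi(0)-4/v$. Otherwise the risk is at least $\alpha(v/2-1)\ge1$.

Substituting $b=\gamma(B-1)$ or $b=k^{(1-\delta)k/2}$ gives the last column of Table 2.1.

## 4. Tightness

The first upper bound is classical [7]. We record it with the constant that matches Corollary 2.2.

**Theorem 4.1.** *Suppose that $y=\langle\bar{\mathbf w},\mathbf x\rangle\in[-1,1]$ on every example and $\|\bar{\mathbf w}\|_1=B$. After $s$ steps, fully corrective greedy selection has squared risk at most $B^2/(2(B^2+s))$.*

The second is the positive half of the answer to the classification question. It needs no separability and no assumption on the norm of $\bar{\mathbf w}$.

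**Theorem 4.2.** *Let the features and labels be in $\{\pm1\}$, let $\|\bar{\mathbf w}\|_0\le k$, and let $0<\epsilon\le1$. Greedy selection reaches risk $R(\bar{\mathbf w})+\epsilon$ with $O(k^{k+2}/\epsilon^2)$ features for the hinge loss (smoothed as in [26]), and with $O(k^{k+2}\ln^2(2/\epsilon)/\epsilon)$ features for the logistic loss.*

**Remark 4.1.** Assumption 1.1 cannot be weakened for the squared loss with $|y|\le1$. Round the entries of $\mathbb E[\mathbf x\mathbf x^T]$ and $\mathbb E[y\mathbf x]$ to multiples of $\epsilon/(2B^2+2B)$. This changes the risk by at most $\epsilon/2$ on the $\ell_1$ ball of radius $B$. A $k$-tuple of features now has one of $f(k)$ patterns of moments, and finding a tuple with a given pattern is a CSP with $\binom k2$ constraints. If Assumption 1.1 failed, an efficient algorithm would therefore reach excess risk $\epsilon$ with only $k$ features.

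## 5. Related Work

### 5.1. Greedy selection and its lower bounds

The rates (1.1) go back to Maurey's sampling argument [24] and to greedy approximation in Hilbert space [7]. The matching examples in [26, 21] show that sparse approximations need not exist. Our lower bounds concern instances on which they do exist.

When the restricted condition number $\kappa$ over all small supports is bounded, Axiotis and Sviridenko [4] obtain $O(k\kappa)$ features. Lin, Mirrokni and Woodruff [19] show, under a Small-Set Expansion hypothesis, that no smaller power of $\kappa$ is possible. These results do not determine the dependence on $\epsilon$ when only the support of $\bar{\mathbf w}$ is well conditioned.

### 5.2. Hardness of feature selection

Amaldi and Kann [2] and Foster, Karloff and Thaler [10] prove almost-polynomial inapproximability of sparsity. There $k$ grows with the input, and the gap is not matched to $B$ and $\epsilon$. For small $k$, Gupte and Vaikuntanathan [11] give running-time lower bounds for returning $k$ features. Constant-factor W[1]-hardness for sparse solutions over finite fields is proved in [6].

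Parameterized Set Cover cannot be approximated within any function of $k$ [16, 13]. This does not by itself give a bound like Theorem 2.4, because $k\ln(1/\epsilon)$ greedy sets already cover all but an $\epsilon$ fraction of the points.

Assumption 1.2 was derived from the Exponential Time Hypothesis in [12]. A refutation of that hypothesis has since been announced [23], and we do not use it.

### 5.3. Sources of the techniques

Sampling followed by deletion is Erdős's method [9]. Random threshold structures were used for parameterized gaps by Lin [18]. Checking constraints on columns of codewords follows the approach of [16].

In the analysis of the frame, the passage from return probabilities to a small set with small boundary follows [3]. The extraction of a well-connected subset is as in [15]. Lemma B.2 is the argument of [5] that expanders preserve $\ell_1$ norms.

Theorem 2.4 uses the ill-conditioned matrices of Alon and Vu [1], which build on Håstad [14]. Theorem 4.2 adapts the determinant bound for threshold weights [22]. To our knowledge, the frame and Lemma 2.7 are new.

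## 6. Discussion and future work

In the worst case, the existence of a sparse reference predictor helps an efficient algorithm only through the bound it implies on an $\ell_1$ norm. Strong convexity on the support gives $B^2=O(k/\lambda)$, and Boolean features give $B^2\approx k^k$. In both cases the resulting guarantee is essentially the best possible.

Three problems remain. We do not obtain the leading constant from Assumption 1.1 alone. For the zero-one loss with Boolean features we obtain error $1/k^2$, and we do not know whether $k^{\Omega(k)}$ features are needed for constant error. Finally, our bounds concern the sparsity of a linear output. They do not bound the number of examples needed by a learner that may return a dense predictor.

## References

[1] N. Alon and V. H. Vu, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A, 79 (1997).

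[2] E. Amaldi and V. Kann, *On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems*, Theoret. Comput. Sci., 209 (1998).

[3] S. Arora, B. Barak, and D. Steurer, *Subexponential algorithms for unique games and related problems*, J. ACM, 62 (2015).

[4] K. Axiotis and M. Sviridenko, *Sparse convex optimization via adaptively regularized hard thresholding*, arXiv:2006.14571.

[5] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss, *Combining geometry and combinatorics: A unified approach to sparse signal recovery*, Allerton, 2008.

[6] A. Bhattacharyya et al., *Parameterized intractability of Even Set and Shortest Vector Problem*, J. ACM, 68 (2021).

[7] R. DeVore and V. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math., 5 (1996).

[8] R. Downey and M. Fellows, *Parameterized Complexity*, Springer, 1999.

[9] P. Erdős, *Graph theory and probability*, Canad. J. Math., 11 (1959).

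[10] D. Foster, H. Karloff, and J. Thaler, *Variable selection is hard*, COLT, 2015.

[11] A. Gupte and V. Vaikuntanathan, *The fine-grained hardness of sparse linear regression*, arXiv:2106.03131.

[12] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu, *Parameterized Inapproximability Hypothesis under Exponential Time Hypothesis*, STOC, 2024.

[13] V. Guruswami and X. Ren, *Almost optimal FPT inapproximability for k-SetCover*, arXiv:2609.19685.

[14] J. Håstad, *On the size of weights for threshold gates*, SIAM J. Discrete Math., 7 (1994).

[15] R. Kannan, S. Vempala, and A. Vetta, *On clusterings: Good, bad and spectral*, J. ACM, 51 (2004).

[16] Karthik C. S., B. Laekhanukit, and P. Manurangsi, *On the parameterized complexity of approximating dominating set*, J. ACM, 66 (2019).

[17] D. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.

[18] B. Lin, *The parameterized complexity of the k-Biclique problem*, J. ACM, 65 (2018).

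[19] H. Lin, V. Mirrokni, and D. Woodruff, *The condition-number barrier in sparse least squares*, arXiv:2608.02588.

[20] D. Lokshtanov, M. S. Ramanujan, S. Saurabh, and M. Zehavi, *Parameterized complexity and approximability of directed odd cycle transversal*, SODA, 2020.

[21] V. Mirrokni, R. Paes Leme, A. Vladu, and S. Wong, *Tight bounds for approximate Carathéodory and beyond*, ICML, 2017.

[22] S. Muroga, I. Toda, and S. Takasu, *Theory of majority decision elements*, J. Franklin Inst., 271 (1961).

[23] OpenAI, *The Exponential Time Hypothesis is false*, preprint, October 2026.

[24] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, 1980–1981.

[25] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998).

[26] S. Shalev-Shwartz, N. Srebro, and T. Zhang, *Trading accuracy for sparsity in optimization problems with sparsity constraints*, SIAM J. Optim., 20 (2010).

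## Appendix A. Proofs

Sections A.1–A.3 derive the learning results from Theorem 2.6. Section A.4 derives that theorem from Lemma 2.7, which is proved in Section A.5.

### A.1. Proof of Theorem 2.1

Given a CSP with $m$ constraints, choose parameters as follows.

- Under Assumption 1.1, take $\theta=1/4$ and find $k\ge\max\{4,k_0\}$ with $\gamma(k)\le1/(48m)$.
- Under Assumption 1.2, take $\theta=(1-\gamma)/4$, $\zeta=\theta^3/8$ and $k\ge\max\{1/\theta,k_0\}$.

Enlarge $K$ to an integer that is at least $k$, and apply Theorem 2.6. A satisfiable CSP yields a system with a solution. A negative instance yields

$$(1-1/k)\,\|Z\mathbf w\|_1/k\ \ge\ \gamma\|\mathbf w\|_1\qquad\text{whenever }\|\mathbf w\|_0\le K.\tag{A.1}$$

*The noise.* Let $\mathcal M$ be a uniform maximum matching of the complete graph on $[k]$. It contains each pair with probability at least $1/k$. Independently, let $\boldsymbol\sigma$ be uniform on the list of Lemma B.1, with one coordinate for each port. For an item $u$ whose group is matched to $j$, put

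$$z_u=\operatorname{sgn}(j-i(u))\,\sigma_{e_j(u)}.$$

If its group is unmatched, put $z_u=0$. The $z_u$ of a solution sum to zero.

In general $\langle\mathbf w,\mathbf z\rangle=\langle\mathbf c^{\mathcal M},\boldsymbol\sigma\rangle$, where $\mathbf c^{\mathcal M}$ is the restriction of $Z\mathbf w$ to the ports over pairs in $\mathcal M$. Each item holds at most one such port. Hence

$$\|\mathbf c^{\mathcal M}\|_0\le\|\mathbf w\|_0,\qquad\|\mathbf c^{\mathcal M}\|_1\le\|\mathbf w\|_1,\qquad\mathbb E\|\mathbf c^{\mathcal M}\|_1\ge\|Z\mathbf w\|_1/k.\tag{A.2}$$

*The training set.* There is one feature for each item, and one example for each combination of $(t,y)$, $\mathcal M$ and $\boldsymbol\sigma$. The features are

$$x_u=t/B+(1-1/B)z_u\ \in[-1,1].$$

The construction takes time $f(m)|\Sigma|^{O(1)}$ and succeeds with probability at least $0.89$. It remains to verify the two cases.

*Yes.* Put weight $B/k$ on each item of a solution. The prediction is then exactly $t$.

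For the eigenvalue, suppose $|t|=1$. Write a vector on the solution as $\mathbf w=\mathbf w'+\mathbf w''$, where $\mathbf w'$ is constant and the entries of $\mathbf w''$ sum to zero. Then $\sum_{i<j}(w_i-w_j)^2=k\|\mathbf w''\|_2^2$. The frequency bound of Lemma B.1 gives

$$\mathbb E\langle\mathbf w,\mathbf x\rangle^2\ \ge\ \frac k{B^2}\|\mathbf w'\|_2^2+(1-1/B)^2(1-1/k)\|\mathbf w''\|_2^2,$$

with equality if $\mathbf w''=\mathbf 0$. For $k\ge4$ and $B\ge2\sqrt k$, the second coefficient exceeds $1/4\ge k/B^2$.

*No.* Let $\|\mathbf w\|_0\le s\le K$ and put $\alpha=\sum_uw_u/B$. Apply Lemma B.1 conditionally on $(t,y,\mathcal M)$, and then Jensen's inequality over $\mathcal M$. This gives

$$R(\mathbf w)\ge\mathbb E\,L(\alpha t+r\bar\sigma_s,y),\qquad r=(1-1/B)(1-1/k)\,\mathbb E\|\mathbf c^{\mathcal M}\|_1.$$

By (A.1) and (A.2), $r\ge\gamma(B-1)|\alpha|$. The expectation is even in $r$ and nondecreasing for $r\ge0$. It is therefore at least $\Phi_s(\gamma(B-1))$. □

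### A.2. Proofs of Corollaries 2.2 and 2.3

Let $y=t$ be a uniform sign. For Corollary 2.2, take $K\ge B^2/\epsilon$ in Theorem 2.1. The Yes instances satisfy the promise. On No instances, (3.2) shows that risk at most $\epsilon$ requires at least $\gamma^2(B-1)^2(\frac1{2\epsilon}-1)$ features.

For Corollary 2.3, take $\gamma=1/(k+1)$ and $B=1+7K(k+1)/\epsilon$, and use (3.3). □

### A.3. Proof of Theorem 2.4

Alon and Vu [1] prove that there are invertible matrices $G\in\{\pm1\}^{n\times n}$ whose inverse has an entry of absolute value at least $n^{(1/2-o(1))n}$. By permuting columns and negating rows of $G$, we may assume that this entry lies in the first row of $G^{-1}$ and that this row is nonnegative.

Let $\Gamma$ be the sum of that row, and let $\pi_r=(G^{-1})_{1r}/\Gamma$. Then $\boldsymbol\pi$ is a probability vector, and

$$\sum_r\pi_rG_{r1}=1/\Gamma,\qquad\sum_r\pi_rG_{rj}=0\quad(j\ge2).\tag{A.3}$$

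We may assume that $\delta$ is rational. Given a CSP, take an odd $h\ge\max\{48m,k_0(m,1/4)\}$. By exhaustive search, find $k\ge100h$ and a matrix $G$ of order $n=k-h+1$ with $\Gamma\ge4h\,k^{(1-\delta)k/2}$. Enlarge $K$ to at least $k^k$.

Apply Theorem 2.6 with $h$ groups, and define $\mathcal M$, $\boldsymbol\sigma$ and $\mathbf z$ as in Section A.1. Exactly one group $i^*$ is unmatched, and it is uniform on $[h]$.

Draw $(t,y)\sim\mathcal T$ and $r\sim\boldsymbol\pi$ independently. An item $u$ gives the feature $tG_{r1}$ if $i(u)=i^*$, and the feature $z_u$ otherwise. There are $n-1$ further features $tG_{rj}$, for $j\ge2$. All features are signs. Since $\boldsymbol\pi$ is rational and depends only on $m$, repeating examples realizes this distribution as a training set of size $f(m)|\Sigma|^{O(1)}$.

*Yes.* The $h$ features of a solution sum to $tG_{r1}$. Give each of them the weight $(G^{-1}\mathbf 1)_1$, and give the $j$th further feature the weight $(G^{-1}\mathbf 1)_j$. The prediction is $t$, and at most $k$ features are used.

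*No.* Split an $s$-sparse $\mathbf w$ into its part $\mathbf w'$ on the items and its part $\mathbf w''$ on the further features. Let $S_i$ be the sum of $\mathbf w'$ over group $i$, and form $\mathbf c^{\mathcal M}$ from $\mathbf w'$. The prediction is

$$t\Big(S_{i^*}G_{r1}+\sum_{j\ge2}w_j''G_{rj}\Big)+\langle\mathbf c^{\mathcal M},\boldsymbol\sigma\rangle.\tag{A.4}$$

By (A.3), the bracket has mean $S_{i^*}/\Gamma$ over $r$. By Theorem 2.6 and (A.2),

$$(1-1/h)\,\mathbb E\|\mathbf c^{\mathcal M}\|_1\ge\|\mathbf w'\|_1/h.$$

Apply Jensen's inequality over $r$, then Lemma B.1, then Jensen's inequality over $\mathcal M$. With $\alpha=\sum_uw'_u/(h\Gamma)$ we get

$$R(\mathbf w)\ \ge\ \mathbb E\,L\big(\alpha t+\|\mathbf w'\|_1\bar\sigma_s/h,\ y\big)\ \ge\ \Phi_s(\Gamma).$$

*The zero-one loss.* Let $y=t$, and draw $r$ uniformly instead. The Yes case is unchanged. In the No case let $s\le k^{(1-\delta)k}$.

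With probability at least $1/(2h)$ we have $\|\mathbf c^{\mathcal M}\|_1\ge\|\mathbf w'\|_1/(2h)$. Fix such an $\mathcal M$. By (A.3), some $r$ makes the bracket in (A.4) at most

$$\frac{\|\mathbf w'\|_1}\Gamma\ \le\ \frac{\|\mathbf w'\|_1}{4h\sqrt s}\ \le\ \frac{\|\mathbf c^{\mathcal M}\|_2}2.$$

For independent signs, the Paley–Zygmund inequality gives $t\langle\mathbf c^{\mathcal M},\boldsymbol\sigma\rangle\le-\|\mathbf c^{\mathcal M}\|_2/2$ with probability at least $3/32$. For our list of signs the probability is at least $3/64$. So the fraction of examples with $y\langle\mathbf w,\mathbf x\rangle\le0$ is at least $\frac1{2h}\cdot\frac1n\cdot\frac3{64}\ge1/k^2$. □

### A.4. Proof of Theorem 2.6

Put $\eta=1/\ln k$. We may assume that there are at most $2m$ variables. Assign a constraint $c(i)$ to each $i\in[k]$, so that every constraint is used between $k/(2m)$ and $2k/m$ times.

*The construction.* Draw a code $E:\Sigma\cup\Sigma^2\to[q_0]^k$ as in Lemma B.2. For a pair $v=(v_1,v_2)$, write

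$$\hat E_j(v)=\big(E_j(v_1),E_j(v_2),E_j(v)\big).$$

A color $\chi$ assigns a symbol of $[q_0]$ to every variable and to every constraint. Let $\chi[c]$ be the triple that it assigns to the two variables of $c$ and to $c$ itself. Independently of $E$, draw a frame with these colors.

The items of group $i$ are the pairs $(u,v)$, where $u$ is a frame item of group $i$ and $v$ is a pair allowed by $c(i)$. The value of the $j$th port of $(u,v)$ consists of the value of $e_j(u)$ and two triples. The triple $\hat E_j(v)$ is stored in a slot named $(i,j)$, and $\chi(u)[c(j)]$ is stored in a slot named $(j,i)$. Thus $(u,v)$ in group $i$ and $(u',v')$ in group $j\ne i$ share a port exactly when

$$e_j(u)=e_i(u'),\qquad\hat E_j(v)=\chi(u')[c(i)],\qquad\hat E_i(v')=\chi(u)[c(j)].\tag{A.5}$$

We have $|\mathcal C|\le q_0^{3m}$ and $q_0\le f(k,K)|\Sigma|^{2/(\eta k)}$. The frame therefore has at most $f(k,K)|\Sigma|^{6m(8a+1)/(\eta k)}$ candidates. This exponent is at most $1$ once $k$ is large in terms of $m$, which proves the time bound.

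*Part 1.* Fix a satisfying assignment. Let $\chi_j$ list the $j$th symbols of the codewords of its values and of its pairs. By Lemma 2.7(a), the frame has a solution with these colors. Attach to its item in group $i$ the pair that the assignment gives to $c(i)$. By (A.5), the result is a solution.

*Reduction to one transversal.* Let $\|\mathbf w\|_0\le K$, and let $H$ be the set of frame items that occur in its support. Repeated use of Lemma 2.7(b) partitions $H$ into transversals $P_1,P_2,\dots$, such that each item shares at most $8\eta k$ ports with later transversals. Split $\mathbf w=\sum_r\mathbf w^r$ accordingly.

In each column $(u,v)$ of $Z$ with $u\in H$, erase the entries whose frame port is held in a transversal later than that of $u$. Call the resulting matrix $Z'$. The vectors $Z'\mathbf w^r$ have disjoint supports, and at most $8\eta k$ entries were erased from each column. Hence

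$$\|Z\mathbf w\|_1\ \ge\ \sum_r\|Z\mathbf w^r\|_1-16\eta k\|\mathbf w\|_1.\tag{A.6}$$

*One transversal.* Now suppose that the frame items of $\mathbf w$ form a transversal. Let $\chi_j$ be the color of its item in group $j$, chosen arbitrarily if there is none. Index the entries as $w_{i,v}$. Say that $v$ *fits* $(i,j)$ if $\hat E_j(v)=\chi_j[c(i)]$, and put

$$W_i=\sum_v|w_{i,v}|,\qquad V_{ij}=\sum_{v\text{ fits }(i,j)}|w_{i,v}|,\qquad\Lambda=\sum_{i,j\in[k]}\min\{V_{ij},V_{ji}\}.$$

Let $\mathbf p_{ij}$ be the contribution of group $i$ to $Z\mathbf w$ on the ports over $\{i,j\}$. These ports record $E_j(v)$, so Lemma B.2 gives

$$\sum_{j\ne i}\|\mathbf p_{ij}\|_1\ge((1-2\eta)k-1)W_i\ge(1-3\eta)kW_i.$$

By (A.5),

$$\|\mathbf p_{ij}+\mathbf p_{ji}\|_1\ge\|\mathbf p_{ij}\|_1+\|\mathbf p_{ji}\|_1-2\min\{V_{ij},V_{ji}\}.$$

Summing over unordered pairs, we obtain

$$\|Z\mathbf w\|_1\ \ge\ k\|\mathbf w\|_1-\Lambda-3\eta k\|\mathbf w\|_1.\tag{A.7}$$

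Call $i$ *$\beta$-good* if some pair allowed by $c(i)$ fits $(i,j)$ for more than $\beta k$ indices $j$. This depends only on $c(i)$. If $i$ is not $\beta$-good, then $\sum_jV_{ij}\le\beta kW_i$. The colors give each variable a word in $[q_0]^k$. A pair that witnesses goodness consists of two values whose codewords agree with the respective words in more than $\beta k$ places.

*Part 2.* By Lemma B.2, distinct codewords agree in at most $2\eta k<k/3$ places. So each variable has at most one value with agreement above $2k/3$. If every group were $\frac23$-good, these values would satisfy the CSP. Hence at least $k/(2m)$ groups are not $\frac23$-good.

For all $i$ and $j$,

$$W_i+W_j-2\min\{V_{ij},V_{ji}\}\ \ge\ \max\{W_i,W_j\}-V_{ij}\ \ge\ \tfrac23W_i+\tfrac13W_j-V_{ij}.$$

The left side is nonnegative, and its sum over all $i,j$ is $2(k\|\mathbf w\|_1-\Lambda)$. If $i$ is not $\frac23$-good, the sum of the right side over $j$ is at least $\|\mathbf w\|_1/3$. Therefore

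$$k\|\mathbf w\|_1-\Lambda\ge\frac k{12m}\|\mathbf w\|_1.$$

Together with (A.6) and (A.7), this proves part 2 once $19\eta\le1/(24m)$.

*Part 3.* Take $k$ so large that $19\eta\le\theta$ and $k\ge3/\theta$. Suppose that $n\le K$ codewords each agree with one word in more than $\theta k$ places. They use fewer than $k+n(1-\theta)k$ pairs (position, symbol). By Lemma B.2, $n<1/(\theta-\eta)\le2/\theta$. So each variable has fewer than $2/\theta$ such values.

Choose one of them at random for each variable that has any. The constraint of each $\theta$-good group is then satisfied with probability at least $\theta^2/4$. Since the value is at most $\theta^3/8$, there are at most $\theta m/2$ such constraints, and so at most $\theta k$ such groups. Consequently

$$\Lambda\ \le\ 2\sum_{i\text{ not good}}\ \sum_jV_{ij}+\sum_{i,j\text{ good}}W_i\ \le\ 2\theta k\|\mathbf w\|_1.$$

Now (A.6) and (A.7) give part 3. The code and the frame fail with total probability less than $0.1$. □

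### A.5. Proof of Lemma 2.7

We first record what the sampling guarantees.

**Lemma A.1.** *With probability at least $0.95$, part (a) holds, and every nonempty set $H$ of at most $K$ items displays more than $|H|T/(8a)$ distinct pairs $(A,\rho_A(u))$.*

*Proof.* Consider a sequence of $h\le K$ distinct candidates that displays at most $hT/(8a)$ pairs. It is specified by its groups and colors, by marking each tag as new or as copied from a particular earlier candidate, and by the values of the new tags. The number of such sequences is therefore at most

$$(k|\mathcal C|)^hK^{hT}q^{hT/(8a)}\le M^{2h}.$$

Each is sampled with probability $M^{-4h}$. So the second claim fails with probability at most $2M^{-2}$.

For (a), an assignment of tags to all $a$-subsets of $[k]$ determines one candidate of color $\chi_i$ in each group $i$. These candidates agree on their ports. Let $X$ count the assignments for which all $k$ are sampled.

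At least $|I|T/a$ of the $a$-subsets meet a given $I\subseteq[k]$. Two random assignments therefore give the same candidates on $I$ with probability at most $q^{-|I|T/a}=p^{2|I|}$. It follows that

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_{I\subseteq[k]}p^{-|I|}p^{2|I|}=(1+p)^k\le1+2kp.$$

By Chebyshev's inequality, $X\ge\mathbb EX/2$ except with probability $8kp$.

Let $Y$ count those of the $X$ assignments that lose a candidate in the deletion step. A given candidate can be deleted on account of at most $|\mathcal C|2^Tq^{T/(8a)}\le M^2/k$ others. So $\mathbb EY\le M^{-2}\,\mathbb EX$, and $Y<\mathbb EX/2$ except with probability $2M^{-2}$. If $X>Y$, then (a) holds. The total failure probability is at most $4M^{-2}+8kM^{-4}<0.05$. □

We now deduce (b) for any frame that satisfies Lemma A.1. Put

$$\eta=1/\ln k,\qquad\ell=\lceil\ln^5k\rceil,\qquad N=400\ell^2k.$$

Estimates below that need $k$ to be large do not involve $H$, $K$ or $\mathcal C$.

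*A random walk.* Give each item $u$ an additional private port $e_{i(u)}(u)$. In a set $H$ of items, a *step with index $j$* moves from $u$ to a uniform item of $H$ that holds $e_j(u)$. With a uniform index, the transition matrix is

$$\mathsf W_H(u,u')=\frac1k\sum_e\frac{\mathbf 1[u\text{ and }u'\text{ hold }e]}{n_e},$$

where $n_e$ is the number of holders of $e$ in $H$. This matrix is symmetric, stochastic and positive semidefinite.

For $S\subseteq H$, let $\partial_H(S)$ count the ports held both in $S$ and in $H\setminus S$. Since $xx'/(x+x')\ge1/2$ for positive integers $x,x'$,

$$Q_H(S):=\sum_{u\in S,\ u'\in H\setminus S}\mathsf W_H(u,u')\ \ge\ \frac{\partial_H(S)}{2k}.\tag{A.8}$$

The definition of the ports gives the following by induction on the number of steps:

$$\text{a walk from }u\text{ with indices in }A\ni i(u)\text{ stays in the groups of }A\text{ and preserves }\rho_A.\tag{A.9}$$

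Given a group $i$, let $J$ be a sequence of $a-1$ independent uniform indices. Call $J$ *proper* if its entries are distinct and differ from $i$. This has probability at least $1/2$. Conditionally on it, $A=\{i\}\cup J$ is a uniform $a$-subset containing $i$.

*Step 1: some walk spreads slowly.* Let $C_A(u)$ be the set of items of $H$ whose group lies in $A$ and whose tag at $A$ equals $\rho_A(u)$. The number of pairs displayed by $H$ is $\sum_u\sum_{A\ni i(u)}1/|C_A(u)|$. By Lemma A.1, some $u\in H$ has

$$\mathbb E_A\big[1/|C_A(u)|\big]>1/(8a).$$

Let $\boldsymbol\mu$ be the distribution after $\ell$ steps of $\mathsf W_H$ from $u$, and put $g=\|\boldsymbol\mu\|_2^2$.

Draw $J$, and run two walks of $\ell$ steps from $u$. Each step reads its index from an independent uniform position of $J$. Given a proper $J$, the endpoints are independent and identically distributed, and by (A.9) they lie in $C_A(u)$. So they coincide with overall probability at least $1/(16a)$.

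Now condition instead on the $2\ell$ positions. There are three cases.

- All positions are distinct. Then the endpoints coincide with probability $g$.
- There are exactly $2\ell-1$ distinct positions, which has probability at most $2\ell^2/(a-1)$. The indices are then independent uniform indices conditioned on one equality, an event of probability $1/k$. So the endpoints coincide with probability at most $kg$.
- At least two positions repeat earlier ones. This has probability at most $8\ell^4/(a-1)^2$.

Therefore

$$\frac1{16a}\ \le\ g\Big(1+\frac{2\ell^2k}{a-1}\Big)+\frac{8\ell^4}{(a-1)^2}.$$

For large $k$, the last term is at most $1/(32a)$ and the bracket is at most $3\ell^2k/a$. Hence $g\ge1/(100\ell^2k)=4/N\ge k^{-2}$.

*Step 2: a small set with small boundary.* By the spectral theorem there is a random variable $\xi\in[0,1]$ with $g=\mathbb E\xi^{2\ell}$ and $\langle\boldsymbol\mu,\mathsf W_H\boldsymbol\mu\rangle=\mathbb E\xi^{2\ell+1}\ge g^{1+1/(2\ell)}$. Thus

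$$\langle\boldsymbol\mu,(I-\mathsf W_H)\boldsymbol\mu\rangle\le\frac{g\ln(1/g)}{2\ell}\le g\eta^4.$$

The vector $\mathbf h=(\boldsymbol\mu-g/4)_+$ has at most $4/g\le N$ nonzero entries. It satisfies $\|\mathbf h\|_2^2\ge g-\frac g2\|\boldsymbol\mu\|_1=g/2$. Truncation does not increase differences between entries, so it does not increase the quadratic form of $I-\mathsf W_H$. Lemma B.3(a) and (A.8) now give a nonempty $S\subseteq H$ with

$$|S|\le N,\qquad\partial_H(S)\le4\eta^2k|S|.$$

*Step 3: a well-connected subset.* Let $P$ be a smallest nonempty subset of $S$ with

$$\partial_H(P)\le4\eta^2k|P|\,(2-\log_N|P|).\tag{A.10}$$

It exists because $S$ qualifies. Let $S'\subset P$ with $0<|S'|\le|P|/2$. Both $S'$ and $P\setminus S'$ violate (A.10). On the other hand,

$$\partial_H(S')+\partial_H(P\setminus S')\le\partial_H(P)+2\partial_P(S').$$

It follows that $2\partial_P(S')\ge4\eta^2k|S'|/\log_2N$. By (A.8), $Q_P(S')\ge\phi|S'|$, where $\phi=\eta^2/\log_2N$.

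Put $\ell'=\l\ceil 2\phi^{-2}\ln(2N)\rceil$. By Lemma B.3(b), every entry of $\mathsf W_P^{\ell'}$ is at least $1/(2|P|)$.

*Step 4: $P$ is a transversal.* Suppose that the set $F$ of items of $P$ in some group $i$ has at least two elements. An *excursion* is a walk in $P$ that takes $\ell'$ steps with uniform indices and then one step with index $i$. For $u'\in F$ put

$$\nu(u')=\frac1{2|P|}\sum_{x\in P}\Pr[\text{a step in }P\text{ with index }i\text{ takes }x\text{ to }u'].$$

From any start, an excursion ends at $u'$ with probability at least $\nu(u')$.

A step with index $i$ fixes the items of $F$. From $P\setminus F$, only the index $i$ can lead into $F$. Hence

$$\nu(F)=\frac{|F|+kQ_P(F)}{2|P|}\ \ge\ \min\Big\{\frac14,\frac{k\phi}{2N}\Big\}=\frac{\phi}{800\ell^2}=:\nu_0,$$

where the two terms of the minimum cover the cases $|F|>|P|/2$ and $|F|\le|P|/2$.

Draw a fresh $J$ and cut it into $D=\lfloor(a-1)/\ell'\rfloor$ blocks of length $\ell'$. Start with the partition of $F$ into singletons. For each block in turn, pick one item from every part and run an excursion from it, using the indices of the block. Then merge every two parts that were joined by an excursion.

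All parts but at most one have $\nu$-mass at most $\nu(F)/2$. Each of these is joined to a different part with conditional probability at least $\nu_0/2$. The number of parts drops by at least half the number so joined. Thus the expectation of (number of parts $-\,1$) shrinks by a factor $1-\nu_0/4$ in every round.

The probability that more than one part remains at the end is therefore at most $Ne^{-D\nu_0/4}$. Since $\ell'$ and $1/\nu_0$ are polylogarithmic in $k$, while $a\ge k^{1/3}$, this is less than $1/(16a)$ for large $k$.

If $J$ is proper, then by (A.9) all items in one part have the same tag $\rho_A$. But the deletion step ensures that two distinct items of $F$ differ in at least a $1/(8a)$ fraction of their tags. So they end in different parts with probability at least $1/(16a)$. This is a contradiction.

*Step 5: trimming.* Since $P$ is a transversal, $|P|\le k$. Moreover, each port has at most two holders in $P$, and two items of $P$ share at most one port. By (A.10), an item of $P$ shares on average at most $16\eta^2k$ ports with $H\setminus P$.

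Remove the items that share more than $4\eta k$. There are at most $4\eta|P|<|P|$ of them. Each remaining item shares at most $4\eta k$ ports with $H\setminus P$, and at most $4\eta k$ with the removed items. The remaining transversal proves (b). □

### A.6. Proofs of Theorems 4.1 and 4.2

For Theorem 4.1, let $r$ be the residual after $s$ steps, and put $\varepsilon_s=\mathbb Er^2$. The residual is orthogonal to the current fit. Hence

$$\varepsilon_s=\mathbb E[ry]\le B\max_j|\mathbb E[rx_j]|.$$

Since $\mathbb Ex_j^2\le1$, the next step gives $\varepsilon_{s+1}\le\varepsilon_s-\varepsilon_s^2/B^2$. As long as the residual is nonzero, this implies $1/\varepsilon_{s+1}\ge1/\varepsilon_s+1/B^2$. The claim follows from $\varepsilon_0\le1$.

For Theorem 4.2, restrict attention to $k$ coordinates that contain the support of $\bar{\mathbf w}$ (or to all coordinates if $d<k$). Put $\mathbf a_i=y_i\mathbf x_i$ and fix $\tau>0$. Let $\mathbf u$ be the point of least Euclidean norm in the nonempty polyhedron

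$$\langle\mathbf u,\mathbf a_i\rangle\ge\min\{\tau,\langle\bar{\mathbf w},\mathbf a_i\rangle\}\quad\text{for all }i.$$

By the optimality conditions and Carathéodory's theorem, $\mathbf u=\sum_{i\in I}\mu_i\mathbf a_i$ with $\mu_i\ge0$, where the constraints in $I$ are tight and linearly independent. Hence $\|\mathbf u\|_2^2\le\tau\sum_i\mu_i$.

The squared distance of $\mathbf a_i$ from the span of the other vectors of $I$ is a ratio of two Gram determinants. The numerator is a positive integer, and the denominator is at most $k^{k-1}$ by Hadamard's inequality. So $\mu_i\le k^{(k-1)/2}\|\mathbf u\|_2$. Therefore

$$\|\mathbf u\|_1^2\le k\|\mathbf u\|_2^2\le\tau^2k^{k+2}.$$

For the hinge loss, $\tau=1$ gives $R(\mathbf u)\le R(\bar{\mathbf w})$. For the logistic loss, $\tau=\ln(2/\epsilon)$ gives $R(\mathbf u)\le R(\bar{\mathbf w})+\epsilon/2$. Now apply (1.1), which is [26, Corollary 2.6 and Theorem 2.7], with the reference $\mathbf u$. □

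## Appendix B. Technical Lemmas

**Lemma B.1.** *Let $k\ge2$. Take $O(k^22^KK\log(2n))$ uniform vectors in $\{\pm1\}^n$, together with their negatives. With probability at least $0.99$, every pattern on any $s\le K$ coordinates has frequency at least $(1-1/k)2^{-s}$ in this list.*

*In that case, let $\boldsymbol\sigma$ be uniform on the list, let $\psi:\mathbb R\to\mathbb R$ be convex, and let $\|\mathbf c\|_0\le s\le K$. The function $\Psi(r)=\mathbb E\psi(r\bar\sigma_s)$ is convex, even, and nondecreasing for $r\ge0$, and*

$$\mathbb E\,\psi(\langle\mathbf c,\boldsymbol\sigma\rangle)\ \ge\ \Psi\big((1-1/k)\|\mathbf c\|_1\big).$$

*Proof.* The frequency bound follows from the Chernoff bound and a union bound over at most $(2n+1)^K$ patterns. The function $\Psi$ is convex and even, hence nondecreasing for $r\ge0$.

For independent signs, $\mathbb E\psi(\langle\mathbf c,\boldsymbol\sigma\rangle)$ is a convex function of $\mathbf c\in\mathbb R^s$ that is invariant under sign changes and permutations. Averaging $(|c_1|,\dots,|c_s|)$ over permutations shows that it is at least $\Psi(\|\mathbf c\|_1)$.

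On the support of $\mathbf c$, the distribution of the list is a mixture of the uniform distribution, with weight $1-1/k$, and a distribution of mean zero. The expectation is therefore at least

$$(1-1/k)\Psi(\|\mathbf c\|_1)+\Psi(0)/k\ \ge\ \Psi\big((1-1/k)\|\mathbf c\|_1\big).\qquad\square$$

**Lemma B.2.** *Let $E:\Omega\to[q_0]^k$ be uniformly random, where $q_0$ is the least power of two with $q_0\ge K(100\cdot2^k|\Omega|)^{1/(\eta k)}$. With probability at least $0.98$, any $h\le K$ distinct messages $v$ use at least $(1-\eta)kh$ distinct pairs $(j,E_j(v))$. In that case, every $\mathbf w\in\mathbb R^\Omega$ with $\|\mathbf w\|_0\le K$ satisfies*

$$\sum_{j\in[k]}\ \sum_{x\in[q_0]}\Big|\sum_{v:\,E_j(v)=x}w_v\Big|\ \ge\ (1-2\eta)k\|\mathbf w\|_1.$$

*Proof.* Reveal the $kh$ symbols of $h$ messages one at a time. Each repeats an earlier pair with conditional probability at most $K/q_0$. So the failure probability is at most

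$$\sum_{h\ge1}\big(|\Omega|\,2^k(K/q_0)^{\eta k}\big)^h\le\frac1{99}.$$

For the second claim, order the support of $\mathbf w$ by decreasing $|w_v|$. Let $r_v$ count the pairs of $v$ that an earlier message already uses. The first $h$ of these numbers sum to at most $\eta kh$. Summation by parts gives $\sum_vr_v|w_v|\le\eta k\|\mathbf w\|_1$. By the triangle inequality, the left side of the claim is at least $k\|\mathbf w\|_1-2\sum_vr_v|w_v|$. □

The last lemma is Cheeger's inequality for Markov chains, together with the sweep bound from its standard proof; see [17, Chapters 12 and 13].

**Lemma B.3.** *Let $\mathsf W$ be a symmetric, stochastic, positive semidefinite matrix on a finite set $H$, and put $Q(S)=\sum_{u\in S,\,u'\notin S}\mathsf W(u,u')$.*

*(a) For every nonzero $\mathbf h\ge\mathbf 0$ there is a nonempty $S\subseteq\operatorname{supp}(\mathbf h)$ with*

$$Q(S)\le|S|\sqrt{2\langle\mathbf h,(I-\mathsf W)\mathbf h\rangle}\,\big/\,\|\mathbf h\|_2.$$

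*(b) If $Q(S)\ge\phi|S|$ whenever $|S|\le|H|/2$, then every entry of $\mathsf W^\ell$ is within $e^{-\ell\phi^2/2}$ of $1/|H|$.*
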